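\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\R}{\mathbb R}
\newcommand{\Uad}{U_{\mathrm{ad}}}
\newcommand{\eps}{\varepsilon}
\newcommand{\dx}{\,\mathrm dx}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\step}[1]{\par\smallskip\noindent\textbf{Step (#1):}\ }

\title{Optimal Control of the Kirchhoff Equation:\\
Existence with $L^2$-Cost and Uniform Convergence\\ of the Penalty Approximation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the control of a coefficient in the stationary Kirchhoff equation with nonnegative load, subject to continuous, positive bounds.
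For an $H^1$-control cost, Hashemi, Herzog and Surowiec proved weak subsequential convergence of a Moreau-Yosida approximation which involves a cut-off function.
We show that subsequences converge strongly and uniformly.
The upper bound may be dropped, and an $L^2$-control cost suffices, both for the existence of optimal controls and for convergence; in that case the penalized problems are solved in the sense of Ekeland's principle.
Under quadratic growth, the error in the maximum norm is $O(\eps^{\alpha/2})$ for $H^1$-cost and $\alpha$-H\"older bounds, and $O(\eps^{1/2})$ for $L^2$-cost, where $\eps$ is the penalty parameter.
Quadratic growth holds for almost every member of suitable finite-dimensional families of objectives.
The exponent $\alpha/2$ is optimal if $\alpha=1$ or the dimension is at least two.
The exponent $1/2$ cannot be raised even for constant bounds, but a relocation of the cut-off then gives first order.
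\end{abstract}

\noindent\textbf{Keywords.} optimal control, Kirchhoff equation, nonlocal equation, Moreau-Yosida regularization, maximum norm estimates

\smallskip
\noindent\textbf{AMS subject classifications.} 49J20, 49K20, 49K40, 35J62

\section{Introduction}

This paper is concerned with the control of the coefficient $u$ in the stationary Kirchhoff equation
\begin{equation}\label{eq:state}
\left\{
\begin{aligned}
-\bigl(u+b\,\norm{\nabla y}_{L^2(\Omega)}^2\bigr)\Delta y&=f&&\text{in }\Omega,\\
y&=0&&\text{on }\partial\Omega,
\end{aligned}
\right.
\end{equation}
on a bounded Lipschitz domain $\Omega\subset\R^N$, with bounded $f,b\ge0$.
The equation describes equilibria of an inhomogeneous string whose tension depends on its total deformation.
Unique solvability for loads of one sign was shown in \cite{FMSS}, and it can fail when $f$ changes sign \cite{Santos}.
The objective is
\begin{equation}\label{eq:cost}
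\int_\Omega\varphi(x,y)\dx+\frac\kappa2\norm{\nabla u}_{L^2(\Omega)}^2+\frac\lambda2\norm{u}_{L^2(\Omega)}^2,
\qquad\kappa\ge0,\quad\lambda>0,
\end{equation}
and the control is subject to continuous bounds $0<u_a\le u\le u_b$.

Delgado, Figueiredo, Gayte and Morales-Rodrigo \cite{DFGM} stated that optimal controls exist for tracking functionals with $\kappa=0$ and $u_b\equiv\infty$.
Hashemi, Herzog and Surowiec \cite{HHS} gave a counterexample to a compactness argument in that proof, and worked instead with $\kappa=\lambda$ and a finite upper bound.
With a view to Newton's method, they replaced the bounds by a quadratic penalty with parameter $\eps$, and they inserted a cut-off function into \eqref{eq:state} to keep the coefficient positive.
Their convergence theorem \cite[Section~3.3]{HHS} states that global solutions $u_\eps$ of the penalized problems have a subsequence which converges \emph{weakly} in $H^1(\Omega)$ to an optimal control.
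It provides no rate, and the approximation of local solutions is left open.
The computations in \cite{HHS} use $\kappa=0$, which the theory there does not cover.
We are not aware of a later improvement of this theorem.
Christof and Wachsmuth \cite{CW1,CW2} have since shown how to apply Newton's method without penalization to certain problems with $H^1$-cost, which is a different question.

We strengthen the convergence theorem in the following ways, under Assumption~\ref{ass} below.
First, optimal controls exist for all $\kappa\ge0$, with or without an upper bound.
This confirms the statement of \cite{DFGM}.
Second, subsequences of $u_\eps$ converge strongly in the control space and in $L^\infty(\Omega)$.
Third, if the objective grows quadratically around an optimal control $\bar u$, then the whole family satisfies
\begin{equation}\label{eq:intro}
\norm{u_\eps-\bar u}_{L^\infty(\Omega)}\le C\bigl(\sqrt\eps+\omega(\sqrt{\kappa\eps})\bigr)
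\end{equation}
for small $\eps$, where $\omega$ is a concave modulus of continuity of the bounds; see Theorem~\ref{thm:main}.
For $\kappa>0$ there is also a version for local solutions.
Quadratic growth holds for the integrand $\varphi-g\,y$ and almost every $g$ in a given $L^\infty$-ball of polynomials, if their maximal degree is large enough.
No rate is claimed without quadratic growth.
For $\kappa=0$ we do not claim that the penalized problem attains its infimum.
We therefore prove all estimates for Ekeland points, which always exist and include all global solutions.

Examples show that the exponents in \eqref{eq:intro} are optimal; for H\"older exponents below one they require $N\ge2$.
The term $\sqrt\eps$ may be unexpected, since first order is familiar from the regularization of obstacle problems with smooth data; compare \cite{Nochetto}.
It is caused by the cut-off, which rewards the control by an amount of order $\eps$ for sticking to the lower bound, much like the volume term in the functional of Alt and Caffarelli \cite{AC}.
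When the cut-off is moved below $u_a$, the term $\sqrt\eps$ in \eqref{eq:intro} improves to $\eps$.

Several tools are classical: weak limits of reciprocal coefficients, as in one-dimensional homogenization \cite{CD}; the level set iteration of De Giorgi and Stampacchia \cite{Stampacchia}; the use of the value function to obtain generic properties \cite{BT}; and an estimate for convex functions in the spirit of Alexandrov's theorem \cite{EG}.
The central step is Lemma~\ref{lem:exchange}, in which the part of the error above a given level is transferred from $u_\eps$ to $\bar u$.
It requires neither second derivatives nor regular multipliers.

Section~\ref{sec:existence} contains the existence result.
Section~\ref{sec:growth} deals with optimality conditions and quadratic growth.
The convergence theorem is proved in Section~\ref{sec:penalty}, and lower bounds follow in Section~\ref{sec:sharp}.

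\section{Optimal Control Problem: Existence and Compactness}\label{sec:existence}

We write $\norm\cdot_r$ for the norm of $L^r(\Omega)$, and $\norm\cdot$ and $(\cdot,\cdot)$ for the norm and inner product of $L^2(\Omega)$.
The control space is $V=H^1(\Omega)$ if $\kappa>0$ and $V=L^2(\Omega)$ if $\kappa=0$, with inner product $(u,v)_V=\kappa(\nabla u,\nabla v)+\lambda(u,v)$.
The admissible set is
\[
\Uad=\{u\in V: u_a\le u\le u_b\text{ a.e.\ in }\Omega\},
\]
and $\pi(u)$ denotes the pointwise projection of $u$ onto $[u_a,u_b]$.
The following hypotheses are in force throughout.

\begin{assumption}\label{ass}\hfill
\begin{enumerate}
\item $\Omega\subset\R^N$, $N\ge1$, is a bounded Lipschitz domain, $f,b\in L^\infty(\Omega)$ are nonnegative, $\kappa\ge0$ and $\lambda>0$.
\item $u_a\in C(\overline\Omega)$ satisfies $u_a\ge u_0$ for a number $u_0>0$. Either $u_b\in C(\overline\Omega)$ or $u_b\equiv\infty$. The set $\Uad$ is nonempty.
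\item $\varphi$ is measurable in $x$ and of class $C^1$ in $y$. The functions $\varphi(\cdot,0)$ and $\varphi_y(\cdot,0)$ are bounded, and $\varphi_y(x,\cdot)$ is Lipschitz on bounded sets, uniformly in $x$.
\end{enumerate}
\end{assumption}

Every feasible problem in the setting of \cite{HHS} satisfies these hypotheses, with $\kappa=\lambda$.
We fix a continuous, concave, nondecreasing function $\omega$ with $\omega(0)=0$ which is a modulus of continuity for $u_a$ and, if it is finite, for $u_b$.
Generic constants $C$ depend on the data, including $\kappa$, but not on $\eps$ or the controls.
Unless a particular solution is singled out, $\varphi$ enters them only through bounds for $\varphi_y$ and its Lipschitz constant on the range of the states.

Let $G\colon L^2(\Omega)\to H^1_0(\Omega)$ be the inverse of $-\Delta$.
It is compact, self-adjoint in $L^2(\Omega)$ and preserves positivity.
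With $q:=N+1$, it maps $L^q(\Omega)$ boundedly into the functions in $C(\overline\Omega)$ which vanish on $\partial\Omega$; see \cite[Theorems~8.16 and~8.30]{GT}.
By duality, $\norm{Gw}_1\le C\norm w_1$.
We consider \eqref{eq:state} for controls in the convex set
\[
D=\{u\in L^2(\Omega):u\ge u_0/2\}.
\]
The scalar reduction in the next proof is that of \cite{FMSS,DFGM}.

\begin{lemma}\label{lem:state}
For $u\in D$, equation \eqref{eq:state} has a unique solution $y=S(u)\in H_0^1(\Omega)$.
Put
\[
s=\norm{\nabla y}^2,\qquad m=u+bs,\qquad w=f/m=-\Delta y .
\]
Then $s+\norm w_\infty+\norm y_\infty\le C$ and $y\ge0$.
If a tilde marks the quantities belonging to $u+h\in D$, then
\begin{equation}\label{eq:lip}
|\tilde s-s|+\norm{\tilde y-y}_1\le C\norm h_1,
\qquad
|\tilde w-w|\le C\bigl(|h|+\norm h_1\bigr)\quad\text{a.e.}
\end{equation}
\end{lemma}

\begin{proof}
For $t\ge0$ let $w_t=f/(u+bt)$ and $\Phi(u,t)=(w_t,Gw_t)$.
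Solutions correspond to roots of $t-\Phi(u,t)$.
We have $0\le w_t\le2\norm f_\infty/u_0$, and $\Phi(u,\cdot)$ is nonnegative, continuous and nonincreasing because $G$ preserves positivity.
Hence there is exactly one root, and the bounds follow.
The difference quotients of $t\mapsto t-\Phi(u+h,t)$ are at least one, so that
$|\tilde s-s|\le|\Phi(u,s)-\Phi(u+h,s)|\le C\norm h_1$.
This implies the estimate for $\tilde w-w$, and then the one for $\tilde y-y=G(\tilde w-w)$.
\end{proof}

Since $w$ is uniformly bounded, $S$ is continuous from $D\subset L^2(\Omega)$ into $H^1_0(\Omega)\cap C(\overline\Omega)$.
Thus $F(u):=\int_\Omega\varphi(x,S(u))\dx$ is bounded and continuous on $D$.
The control problem reads
\begin{equation}\label{P}\tag{P}
\text{Minimize}\quad j(u):=F(u)+\tfrac12\norm u_V^2\quad\text{subject to}\quad u\in\Uad .
\end{equation}
We denote its infimum by $\beta$.
For $\kappa=0$, the states of a weakly convergent sequence need not converge to the state of the weak limit.
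However, a subsequence converges to the state of a control which is no larger, and hence no more expensive.

\begin{theorem}\label{thm:existence}
Problem \eqref{P} has a global solution.
Moreover, every sequence $u_n\in V\cap D$ with $\norm{u_n-\pi(u_n)}\to0$ and $\limsup j(u_n)\le\beta$ has a subsequence which converges strongly in $V$ to a global solution.
\end{theorem}

\begin{proof}
It suffices to prove the second claim, since it applies to minimizing sequences.
As $F$ is bounded, we may assume $u_n\rightharpoonup\hat u$ in $V$.
Then $\pi(u_n)\rightharpoonup\hat u$ in $L^2(\Omega)$, so $\hat u\in\Uad$.

\step1 We find $\bar u\in\Uad$ with $\bar u\le\hat u$ and $F(u_n)\to F(\bar u)$ along a subsequence.

If $\kappa>0$, then $u_n\to\hat u$ in $L^2(\Omega)$ and we take $\bar u=\hat u$.
Let $\kappa=0$.
We may assume that $s_n\to s$ and $1/(u_n+bs)\rightharpoonup z$ in $L^2(\Omega)$.
The sequences $1/m_n$ and $1/(\pi(u_n)+bs)$ have the same weak limit, whence $z\le1/(u_a+bs)$.
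By convexity,
\[
\frac1{u_n+bs}\ge\frac1{\hat u+bs}-\frac{u_n-\hat u}{(\hat u+bs)^2},
\]
and therefore $z\ge1/(\hat u+bs)$.
Thus $\bar u:=1/z-bs$ satisfies $u_a\le\bar u\le\hat u$.
From $w_n\rightharpoonup fz$ we obtain $y_n\to G(fz)$ in $H^1_0(\Omega)$.
In particular $\norm{\nabla G(fz)}^2=s$, which means that $G(fz)=S(\bar u)$.
The states are uniformly bounded, so $F(u_n)\to F(\bar u)$.

\step2 We show optimality and strong convergence.

In both cases,
\[
\beta\le j(\bar u)\le F(\bar u)+\tfrac12\norm{\hat u}_V^2\le\liminf j(u_n)\le\limsup j(u_n)\le\beta .
\]
Hence $\bar u$ is optimal and $\norm{u_n}_V\to\norm{\hat u}_V=\norm{\bar u}_V$.
This yields $\bar u=\hat u$ and $u_n\to\bar u$ in $V$.
\end{proof}

\section{Optimality Conditions and Quadratic Growth}\label{sec:growth}

In this section we expand $F$ and show that, at a stationary point, $j$ grows quadratically up to finitely many moments of the state.
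We then deduce full quadratic growth for almost all data.

\subsection{Expansion of the Reduced Objective}

For $u\in D$, the adjoint state $p$ and a number $\mu$ are defined by
\begin{equation}\label{eq:adjoint}
p=-G\varphi_y(\cdot,y)-2\mu y,\qquad\mu=(p,bf/m^2).
\end{equation}
This is the adjoint equation of \cite{HHS}.
Its unique solution is given by
\[
\mu=-\frac{(G\varphi_y(\cdot,y),bf/m^2)}{1+2(y,bf/m^2)},
\]
where the denominator is at least one.
We put $d(u)=fp/m^2$ and $\norm w_*=\sup\{(w,v):\norm v_{H^1(\Omega)}\le1\}$.

\begin{proposition}\label{prop:expansion}
There is a constant $M$, which depends on the control bounds only through $u_0$, such that $\norm{d(u)}_\infty\le M$ on $D$.
For $u,u+h\in D$ we have
\begin{gather}
|d(u+h)-d(u)|\le C\bigl(|h|+\norm h_q\bigr)\quad\text{a.e.},\label{eq:dlip}\\
\Bigl|F(u+h)-F(u)-\int_\Omega\frac{fp\,h}{m(m+h)}\dx\Bigr|\le C\norm h\,\norm{\tilde w-w}_* .\label{eq:expansion}
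\end{gather}
\end{proposition}

\begin{proof}
By Lemma~\ref{lem:state}, $\mu$ and $p$ are uniformly bounded.
From \eqref{eq:lip} we obtain $\norm{\tilde y-y}_\infty\le C\norm h_q$ and $|\tilde m^{-2}-m^{-2}|\le C(|h|+\norm h_1)$.
Thus $|\tilde\mu-\mu|+\norm{\tilde p-p}_\infty\le C\norm h_q$, and \eqref{eq:dlip} follows.

Let $\sigma=\tilde s-s$.
We have $m,\,m+h,\,\tilde m\ge u_0/2$ and
\begin{equation}\label{eq:w}
\tilde w-w=-\frac{fh}{m(m+h)}-\sigma\frac{bf}{(m+h)\tilde m},
\qquad
|\sigma|+\norm{\tilde y-y}_{H^1(\Omega)}\le C\norm{\tilde w-w}_*\le C\norm h .
\end{equation}
Moreover, $2(y,\tilde w-w)=\sigma-\norm{\nabla(\tilde y-y)}^2$.
Writing $\approx$ for equality up to $O(\norm{\tilde w-w}_*^2)$, we find
\begin{align*}
F(u+h)-F(u)&\approx(G\varphi_y(\cdot,y),\tilde w-w)\approx-(p,\tilde w-w)-\mu\sigma\\
&=\int_\Omega\frac{fp\,h}{m(m+h)}\dx+\sigma\int_\Omega bfp\Bigl(\frac1{(m+h)\tilde m}-\frac1{m^2}\Bigr)\dx .
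\end{align*}
The last integral is bounded by $C\norm h$, which proves \eqref{eq:expansion}.
\end{proof}

The integrand in \eqref{eq:expansion} equals $d(u)h-d(u)h^2/(m+h)$. Consequently,
\begin{equation}\label{eq:taylor}
|F(u+h)-F(u)-(d(u),h)|\le C\norm h^2,\qquad|F(u+h)-F(u)|\le M\norm h_1,
\end{equation}
where the second estimate follows by integration along the segment.
Every local solution $\bar u$ of \eqref{P} is therefore \emph{stationary}, that is, $\bar u\in\Uad$ and
\begin{equation}\label{eq:VI}
\ell(h):=(\bar u,h)_V+(d(\bar u),h)\ge0\quad\text{for all }h\in\Uad-\bar u .
\end{equation}
Let $M_1=\max\{\norm{u_a}_\infty,(M+1)/\lambda\}$.
The choice $h=-(\bar u-M_1)_+$ shows that stationary points satisfy $\bar u\le M_1$.
If $\kappa=0$, we may multiply $h$ by indicator functions, and \eqref{eq:VI} becomes $(\lambda\bar u+d(\bar u))h\ge0$ a.e.

\subsection{Growth at Stationary Points}

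Let $E_n\subset L^2(\Omega)$ be the space of polynomials of degree at most $n$, and let $P_n$ be the orthogonal projection onto it.

\begin{proposition}\label{prop:garding}
There are $n_0\in\mathbb N$ and $C_0,\theta>0$ such that, for every stationary $\bar u$, every $h\in\Uad-\bar u$ and all $n\ge n_0$,
\begin{align}
j(\bar u+h)-j(\bar u)&\ge\tfrac14\norm h_V^2-C_0\norm{P_n(S(\bar u+h)-S(\bar u))}^2,\label{eq:garding}\\
j(\bar u+h)-j(\bar u)&\ge\tfrac18\norm h_V^2\qquad\text{if }|\{h\ne0\}|\le\theta.\label{eq:small}
\end{align}
\end{proposition}

\begin{proof}
We use the notation of Proposition~\ref{prop:expansion} with $u=\bar u$ and $d=d(\bar u)$.

\step1 We show that $j(\bar u+h)-j(\bar u)\ge\frac12\norm h_V^2-C\norm h_V\norm{\tilde w-w}_*$.

By \eqref{eq:expansion}, it suffices to bound $I:=\ell(h)-\int_\Omega d\,h^2/(m+h)\dx$ from below.
For $\kappa=0$, pointwise stationarity gives
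\[
I=\int_\Omega\frac{m(\lambda\bar u+d)h+\lambda\bar uh^2}{m+h}\dx\ge0 .
\]
For $\kappa>0$, we multiply the identity in \eqref{eq:w} by $h$ and obtain
\[
\int_\Omega\frac{|d|\,h^2}{m+h}\dx\le C\int_\Omega\frac{fh^2}{m(m+h)}\dx\le C\norm h_V\norm{\tilde w-w}_* .
\]
Together with $\ell(h)\ge0$, this proves the claim.

\step2 We prove an inequality of Ehrling type: for each $\tau>0$ there is $n_0$ with
\[
\norm v_*\le\tau\norm v+n_0\norm{P_{n_0}Gv}\quad\text{for all }v\in L^2(\Omega).
\]
Otherwise there are $v_n$ with $\norm{v_n}=1$ and $\norm{v_n}_*>\tau+n\norm{P_nGv_n}$.
A subsequence converges to some $v$ weakly in $L^2(\Omega)$, and by compactness also in $\norm\cdot_*$.
Then $\norm v_*\ge\tau$, while $P_nGv=0$ for all $n$.
The latter forces $v=0$, a contradiction.

\step3 We combine the two estimates.

Take $v=\tilde w-w$, so that $\norm v\le C\norm h_V$, and choose $\tau$ small.
Young's inequality yields \eqref{eq:garding} for $n_0$, and hence for all larger $n$.
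Finally, \eqref{eq:lip} gives
\[
\norm{P_{n_0}(\tilde y-y)}\le C\norm{\tilde y-y}_1\le C|\{h\neq0\}|^{1/2}\norm h_V,
\]
which implies \eqref{eq:small}.
\end{proof}

\subsection{Quadratic Growth for Almost All Data}

We say that \emph{quadratic growth} holds at $\bar u\in\Uad$ with constant $K\ge1$ if
\begin{equation}\label{QG}\tag{QG}
\norm{u-\bar u}_V^2\le K\bigl(j(u)-j(\bar u)\bigr)\quad\text{for all }u\in\Uad .
\end{equation}
In this case $\bar u$ is the unique global solution.
We now replace $\varphi$ by $\varphi-g\,y$.
For $\varphi=\frac12(y-y_d)^2$, this amounts to replacing $y_d$ by $y_d+g$.

\begin{proposition}\label{prop:generic}
For every $R>0$ there is $n_0$ with the following property.
Let $n\ge n_0$ and $\mathcal B=\{g\in E_n:\norm g_\infty\le R\}$.
There is $C_n$ such that, for each $K\ge1$, the problem with integrand $\varphi-g\,y$ has a solution satisfying \eqref{QG} for all $g\in\mathcal B$ outside a set of Lebesgue measure at most $C_n/K$.
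In particular, \eqref{QG} holds with some $K$ for almost every $g\in\mathcal B$.
\end{proposition}

\begin{proof}
Let $j^g(u)=j(u)-(g,S(u))$.
The constants $n_0$ and $C_0$ in Proposition~\ref{prop:garding} can be chosen uniformly for $\norm g_\infty\le R$.
The function $\Psi(g)=-\min_{\Uad}j^g$ is convex and globally Lipschitz on the Euclidean space $(E_n,\norm\cdot)$.
Its distributional Laplacian is thus a nonnegative Radon measure.
By the Hardy-Littlewood maximal inequality, the function
\[
\mathcal M(g)=\sup_{0<r\le2}\frac{(\Delta\Psi)(B_r(g))}{|B_r|}
\]
satisfies $|\{g\in\mathcal B:\mathcal M(g)>t\}|\le C_n/t$ for all $t>0$.

Let $g\in\mathcal B$ be a point of differentiability of $\Psi$ with $\mathcal M(g)<\infty$; almost every point is of this kind.
Let $\bar u$ minimize $j^g$, with state $\bar y$.
Then $P_n\bar y$ is a subgradient of $\Psi$ at $g$, and hence the gradient.
The function $Q(z)=\Psi(g+z)-\Psi(g)-(\bar y,z)$ is convex and nonnegative, and $Q(0)=0$.
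By the mean value formula for subharmonic functions, its mean over $\partial B_r(0)$ equals
\[
\int_0^r\frac{(\Delta\Psi)(B_t(g))}{|\partial B_t|}\,\mathrm dt\le\mathcal M(g)\,r^2\qquad\text{for }r\le2 .
\]
If $\norm z=r\le1$, then $Q(z)$ is at most the mean of $Q$ over $B_r(z)\subset B_{2r}(0)$.
For $\norm z>1$ we use Lipschitz continuity.
Altogether, $Q(z)\le\Lambda\norm z^2$ on $E_n$ with $\Lambda=C_n(1+\mathcal M(g))$.

For $u\in\Uad$ with state $y$ we have $\Psi(g+z)\ge(z,y)-j^g(u)$, and so
\[
j^g(u)-j^g(\bar u)\ge\sup_{z\in E_n}\bigl[(z,y-\bar y)-\Lambda\norm z^2\bigr]=\frac1{4\Lambda}\norm{P_n(y-\bar y)}^2 .
\]
By \eqref{eq:garding}, condition \eqref{QG} holds with the constant $4+16C_0\Lambda$.
The claim follows from the maximal inequality and $|\mathcal B|<\infty$.
\end{proof}

\section{Convergence of the Moreau-Yosida Approximation}\label{sec:penalty}

For $0<\eps\le1$, let $\eta_\eps\colon\R\to\R$ be any convex function with $\eta_\eps(t)=t_+$ for $|t|\ge\eps$.
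This includes the cut-off functions of \cite{HHS}.
The map $T_\eps u=u_a+\eta_\eps(u-u_a)$ takes $L^2(\Omega)$ into $D$, and pointwise
\begin{equation}\label{eq:T}
|T_\eps u-T_\eps v|\le|u-v|,\qquad(u_a-u)_+\le T_\eps u-u\le(u_a-u)_++\eps .
\end{equation}
The penalized problem of \cite{HHS} is
\begin{equation}\label{Pe}\tag{P$_\eps$}
\text{Minimize}\quad j_\eps(u):=F(T_\eps u)+\tfrac12\norm u_V^2+\frac1{2\eps}\norm{u-\pi(u)}^2\quad\text{over }u\in V .
\end{equation}

\begin{definition}
A function $u_\eps\in V$ is an \emph{Ekeland point} of \eqref{Pe} if
\begin{equation}\label{eq:ekeland}
j_\eps(u_\eps)\le j_\eps(v)+\eps\norm{v-u_\eps}_1\quad\text{for all }v\in V .
\end{equation}
Its state is $y_\eps=S(T_\eps u_\eps)$.
\end{definition}

Every global solution of \eqref{Pe} is an Ekeland point. We abbreviate
\[
\rho_0(\eps)=\eps+\omega(\sqrt{\kappa\eps}),\qquad\rho(\eps)=\sqrt\eps+\omega(\sqrt{\kappa\eps}).
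\]

\subsection{Violation of the Bounds}

\begin{lemma}\label{lem:violation}
There is $C_1\ge1$ such that every Ekeland point satisfies $\norm{u_\eps}_\infty\le M_1$ and
\[
\norm{u_\eps-\pi(u_\eps)}_\infty\le\delta_\eps:=C_1\rho_0(\eps).
\]
\end{lemma}

\begin{proof}
Write $u=u_\eps$.
By \eqref{eq:taylor} and \eqref{eq:T}, $F\circ T_\eps$ is Lipschitz with constant $M$ in the $L^1$-norm.
We insert $u\pm tv$ into \eqref{eq:ekeland} and let $t\searrow0$.
Since $V$ is dense in $L^1(\Omega)$, we obtain $\xi$ with $\norm\xi_\infty\le M+1$ and
\begin{equation}\label{eq:EL}
(u,v)_V+\frac1\eps(u-\pi(u),v)=(\xi,v)\quad\text{for all }v\in V .
\end{equation}
Testing with $(u-M_1)_+$ and $-(-u-M_1)_+$ gives $|u|\le M_1$.
For $\kappa=0$ we have $u-\pi(u)=\eps(\xi-\lambda u)$, and the proof is complete.

For $\kappa>0$, let $\mathcal R_t=(I-t\Delta_{\mathrm N})^{-1}$ be the resolvent of the Neumann Laplacian.
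Then \eqref{eq:EL} reads $u=\mathcal R_{\kappa\eps}(\pi(u)+\eps(\xi-\lambda u))$.
Since $\mathcal R_t$ preserves positivity and constants,
\[
\mathcal R_{\kappa\eps}u_a-C\eps\le u\le\mathcal R_{\kappa\eps}u_b+C\eps,
\]
where the second inequality is omitted if $u_b\equiv\infty$.
On a bounded Lipschitz domain, the Neumann heat kernel at time $\tau\le1$ is bounded by $C\tau^{-N/2}\exp(-c|x-x'|^2/\tau)$; see \cite[Theorem~3.2.9]{Davies}.
As it is a probability density on the bounded set $\Omega$, its first absolute moment about $x$ is at most $C\sqrt\tau$ for all $\tau>0$.
Hence $\mathcal R_t=\int_0^\infty e^{-\tau}e^{\tau t\Delta_{\mathrm N}}\,\mathrm d\tau$ averages against probability measures whose corresponding moment is at most $C\sqrt t$.
Jensen's inequality gives $\norm{\mathcal R_tu_a-u_a}_\infty\le\omega(C\sqrt t)\le C\omega(\sqrt t)$, and likewise for $u_b$.
\end{proof}

From now on, $\eps\le\eps_0$, where $\eps_0\in(0,1]$ is fixed such that $\delta_{\eps_0}\le u_0/4$.
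In particular, $u_\eps\in D$.

\subsection{An Exchange Inequality}

Given a stationary point $\bar u$, an Ekeland point $u_\eps$ and $k>0$, we set
\[
e=u_\eps-\bar u,\qquad e_k=\operatorname{sign}(e)\,(|e|-k)_+,\qquad A_k=\{|e|>k\}.
\]

\begin{lemma}\label{lem:exchange}
Let $k\ge\delta_\eps$ and $h=\mathbf 1_Ae_k$, where $A=A_k$ if $\kappa>0$, and $A$ is any measurable subset of $A_k$ if $\kappa=0$.
Then $\bar u+h\in\Uad$ and
\begin{equation}\label{eq:exchange}
j(\bar u+h)-j(\bar u)\le C\eps|A|+C\bigl(k+\norm{e-h}_q\bigr)\norm h_1 .
\end{equation}
\end{lemma}

\begin{proof}
Write $u=u_\eps$, $T=T_\eps$ and $v=u-h$. We have $h\in V$.
Where $h>0$, Lemma~\ref{lem:violation} gives $\bar u<\bar u+h=u-k\le u_b$.
Where $h<0$, it gives $\bar u>\bar u+h=u+k\ge u_a$.
Thus $\bar u+h\in\Uad$.

Define
\[
d_0=\int_0^1d(\bar u+th)\,\mathrm dt,\qquad d_1=\int_0^1d\bigl((1-t)Tv+tTu\bigr)\,\mathrm dt .
\]
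Then $F(\bar u+h)-F(\bar u)=(d_0,h)$ and $F(Tu)-F(Tv)=(d_1,Tu-Tv)$, which leads to the identity
\begin{equation}\label{eq:identity}
\begin{aligned}
j(\bar u+h)-j(\bar u)&=\bigl[j_\eps(u)-j_\eps(v)\bigr]-(e-h,h)_V+(d_0-d_1,h)\\
&\quad-\bigl(d_1,(Tu-u)-(Tv-v)\bigr)-\frac1{2\eps}\bigl[\norm{u-\pi(u)}^2-\norm{v-\pi(v)}^2\bigr].
\end{aligned}
\end{equation}

\step1 We estimate the first line.

By \eqref{eq:ekeland}, the first bracket is at most $\eps\norm h_1\le k\norm h_1$.
If $\kappa>0$, then $\nabla(e-h)\cdot\nabla h=0$ a.e.
In either case, therefore, $(e-h,h)_V=\lambda k\norm h_1\ge0$.
The function $v$ lies pointwise between $u$ and $\bar u$, so it violates each bound by no more than $u$ does.
By \eqref{eq:T}, both $Tu-u$ and $Tv-v$ take values in $[0,2k]$.
The arguments of $d$ in $d_0$ and $d_1$ thus differ by at most $|e-h|+2k$.
Since $|e-h|=k$ on $A$, estimate \eqref{eq:dlip} gives $|d_0-d_1|\le C(k+\norm{e-h}_q)$ on $A$.

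\step2 We estimate the second line.

Put $\chi=(u_a-u)_+-(u_a-v)_+\ge0$.
The function $(Tu-u)-(Tv-v)$ vanishes outside $A$, and by \eqref{eq:T} its modulus is at most $\chi+\eps$.
The last bracket in \eqref{eq:identity} is at least $\norm\chi^2$.
So the second line is bounded above by
\[
\int_A\Bigl(M\eps+M\chi-\frac{\chi^2}{2\eps}\Bigr)\dx\le\Bigl(M+\frac{M^2}2\Bigr)\eps|A| .\qedhere
\]
\end{proof}

\subsection{The Convergence Theorem}

We can now prove the main result.
The state error is measured by $\norm{\Delta(y_\eps-\bar y)}_\infty$.
This quantity controls the error in $H^1_0(\Omega)\cap C(\overline\Omega)$ and, on $C^{1,1}$ domains, in $W^{2,r}(\Omega)$ for all $r<\infty$ \cite[Theorem~9.15 and Lemma~9.17]{GT}.

\begin{theorem}\label{thm:main}
Let Assumption~\ref{ass} hold and $0<\eps\le\eps_0$.
\begin{enumerate}
\item[(i)] Problem \eqref{Pe} has an Ekeland point. If $\kappa>0$, it has a global solution.
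\item[(ii)] For any $\eps_n\to0$ and any Ekeland points $u_{\eps_n}$, there is a global solution $\bar u$ of \eqref{P}, with state $\bar y$, such that along a subsequence
\[
\norm{u_{\eps_n}-\bar u}_V+\norm{u_{\eps_n}-\bar u}_\infty+\norm{\Delta(y_{\eps_n}-\bar y)}_\infty\to0 .
\]
\item[(iii)] If \eqref{QG} holds at $\bar u$, then every Ekeland point satisfies
\begin{equation}\label{eq:rate}
\norm{u_\eps-\bar u}_\infty+\norm{\Delta(y_\eps-\bar y)}_\infty\le CK\bigl(\sqrt\eps+\omega(\sqrt{\kappa\eps})\bigr).
\end{equation}
If in addition $u_a<u_b$ on $\overline\Omega$, the same bound holds for $\norm{u_\eps-\bar u}_V^2$.
The constant $C$ is independent of $\eps$, $\eta_\eps$ and $K$.
\end{enumerate}
\end{theorem}

By Proposition~\ref{prop:generic}, statement (iii) applies to the integrand $\varphi-g\,y$ for almost every $g\in\mathcal B$, with $C$ and $\eps_0$ independent of $g$.

\begin{proof}
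For $\kappa>0$, the direct method proves (i), because $F\circ T_\eps$ is bounded and continuous on $L^2(\Omega)$.
For $\kappa=0$, extend $j_\eps$ by $+\infty$ to $L^1(\Omega)$.
The extension is bounded below.
It is lower semicontinuous by Fatou's lemma and the Lipschitz continuity of $F\circ T_\eps$ in the $L^1$-norm.
Ekeland's principle \cite{Ekeland} then provides a point with \eqref{eq:ekeland}.
The remaining statements take four steps.

\step1 We show that, for every stationary $\bar u$ and every Ekeland point,
\begin{equation}\label{eq:L1Linf}
\norm e_\infty+\norm{\Delta(y_\eps-\bar y)}_\infty\le C\bigl(\rho(\eps)+\norm e_1\bigr).
\end{equation}
By \eqref{eq:T}, $\norm{T_\eps u_\eps-\bar u}_\infty\le\norm e_\infty+\eps$.
In view of \eqref{eq:lip}, it suffices to bound $\norm e_\infty$, which we know to be finite.
Put $\hat k=\delta_\eps+\sqrt\eps\le C\rho(\eps)$.
For $k\ge\hat k$ we have $\eps\le k^2$ and $|e-e_k|\le k$, so Lemma~\ref{lem:exchange} gives
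\begin{equation}\label{eq:level}
j(\bar u+e_k)-j(\bar u)\le Ck^2|A_k|+Ck|A_k|^{1/2}\norm{e_k}_V .
\end{equation}

Suppose that $\kappa>0$, and fix $2<r<\infty$ with $V\hookrightarrow L^r(\Omega)$.
By \eqref{eq:small} and \eqref{eq:level}, we have $\norm{e_k}_r\le Ck|A_k|^{1/2}$ whenever $k\ge\hat k$ and $|A_k|\le\theta$.
For $\theta'\in(0,\theta]$ let
\[
H=\hat k+\norm e_1/\theta',\qquad k_i=(2-2^{-i})H,\qquad a_i=|A_{k_i}| .
\]
Then $a_i\le a_0\le\theta'$ and $2^{-i-1}Ha_{i+1}^{1/r}\le\norm{e_{k_i}}_r\le CHa_i^{1/2}$.
Hence $a_{i+1}\le C\,2^{ri}a_i^{r/2}$.
If $\theta'$ is small in terms of $C$ and $r$, induction gives $a_i\le\theta'2^{-2ri/(r-2)}\to0$.
Thus $\norm e_\infty\le2H$.

Suppose that $\kappa=0$, and let $h=\mathbf 1_Ae_{\hat k}$ with $A\subset A_{\hat k}$ and $|A|\le\theta$.
Since $|e-h|\le|e|$, estimates \eqref{eq:small} and \eqref{eq:exchange} give $\norm h\le C(\hat k+\norm e_q)|A|^{1/2}$.
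As $A$ is arbitrary, $\norm e_\infty\le C(\hat k+\norm e_q)$.
The claim follows from $\norm e_q\le\tau\norm e_\infty+C_\tau\norm e_1$ with $\tau$ small.

\step2 We prove (ii).

Let $u^*$ be a global solution of \eqref{P}.
Using \eqref{eq:taylor}, \eqref{eq:T}, \eqref{eq:ekeland} and Lemma~\ref{lem:violation}, we find
\[
j(u_\eps)\le j_\eps(u_\eps)+C\delta_\eps\le j_\eps(u^*)+C\delta_\eps\le\beta+C\delta_\eps .
\]
By Theorem~\ref{thm:existence}, a subsequence of $u_{\eps_n}$ converges in $V$ to a global solution $\bar u$.
Now apply \eqref{eq:L1Linf} to this solution.

\step3 We prove \eqref{eq:rate}.

Let $X=\norm{e_{\hat k}}_V$.
Since $\bar u+e_{\hat k}$ is admissible, \eqref{QG} and \eqref{eq:level} give $X^2\le CK(\hat k^2+\hat kX)$.
Thus $X\le CK\hat k$ and $\norm e_1\le C(\hat k+X)\le CK\rho(\eps)$.
It remains to use \eqref{eq:L1Linf}.

\step4 We show that $\norm e_V^2\le C\norm e_\infty$ if $u_a<u_b$ on $\overline\Omega$.

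Choose $z\in C^\infty(\overline\Omega)$ and $c>0$ with $u_a+c\le z\le u_b-c$.
For $e\ne0$, the function $z+ce/\norm e_\infty$ is admissible.
By \eqref{eq:VI},
\[
-c\,\ell(e)/\norm e_\infty\le\ell(z-\bar u)\le\tfrac14\norm z_V^2+M\norm{z-\bar u}_1\le C,
\]
so that $-(\bar u,e)_V\le C\norm e_\infty$.
Since $(u_\eps-\pi(u_\eps))\,e\ge0$, equation \eqref{eq:EL} gives $(u_\eps,e)_V\le C\norm e_\infty$.
Adding the two inequalities completes the proof.
\end{proof}

\subsection{Local Solutions and a Modified Cut-Off}

The first corollary addresses the question about local solutions raised in \cite[Section~1]{HHS}.
Its hypothesis is the usual conclusion of second-order sufficient conditions.

\begin{corollary}
Let $\kappa>0$, and suppose that the inequality in \eqref{QG} holds for all $u\in\Uad$ with $\norm{u-\bar u}_V\le r_0$, where $\bar u\in\Uad$ and $r_0>0$.
Then, for small $\eps$, problem \eqref{Pe} has local solutions $u_\eps$ with $u_\eps\to\bar u$ in $V$ and $\norm{u_\eps-\bar u}_\infty=O(\rho(\eps))$.
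\end{corollary}

\begin{proof}
The point $\bar u$ is stationary.
Choose $\tau>0$ with $2C_0\tau^2|\Omega|=r_0^2/8$, and add $2C_0(|y-\bar y(x)|-\tau)_+^2$ to $\varphi$.
The new integrand satisfies Assumption~\ref{ass}.
The new objective $\tilde j$ satisfies $\tilde j\ge j$ and $\tilde j(\bar u)=j(\bar u)$.
For admissible $u$ with $\norm{u-\bar u}_V>r_0$, estimate \eqref{eq:garding} and $t^2\le2(|t|-\tau)_+^2+2\tau^2$ give
\[
\tilde j(u)-\tilde j(\bar u)\ge\tfrac14\norm{u-\bar u}_V^2-2C_0\tau^2|\Omega|\ge\tfrac18\norm{u-\bar u}_V^2 .
\]
Hence \eqref{QG} holds for $\tilde j$, and Theorem~\ref{thm:main} applies to the global minimizers $u_\eps$ of $\tilde j_\eps$.
For small $\eps$ we have $\norm{y_\eps-\bar y}_\infty<\tau$.
Since $S\circ T_\eps$ is continuous from $V$ into $C(\overline\Omega)$, the functionals $\tilde j_\eps$ and $j_\eps$ agree near $u_\eps$.
\end{proof}

\begin{corollary}\label{cor:lowered}
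If $T_\eps u$ is replaced by $u_0/2+\eta_\eps(u-u_0/2)$, then Theorem~\ref{thm:main} holds with $\eps$ in place of the first term $\sqrt\eps$ in \eqref{eq:rate}.
In particular, under \eqref{QG}, the error in the maximum norm is $O(\eps)$ if $\kappa=0$ or if the bounds are constant.
\end{corollary}

\begin{proof}
Statement (i) and Lemma~\ref{lem:violation} use only that $T_\eps$ is pointwise nonexpansive and maps into $D$.
As $\eps\le u_0/4$, the new map fixes all functions which are bounded below by $3u_0/4$.
These include the admissible controls, $u_\eps$, and the function $v$ in the proof of Lemma~\ref{lem:exchange}.
The second line of \eqref{eq:identity} is therefore nonpositive, and the term $C\eps|A|$ disappears from \eqref{eq:exchange}.
The proof of Theorem~\ref{thm:main} now applies with $\hat k=\delta_\eps$.
\end{proof}

\section{Sharpness of the Rates}\label{sec:sharp}

We return to the original map $T_\eps$ and examine the two terms in \eqref{eq:rate} in turn.
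Without loss of generality, $0\in\Omega$.

\subsection{Influence of the Bounds}

\begin{theorem}
Let $\kappa>0$ and $0<\alpha\le1$, where $N\ge2$ if $\alpha<1$.
For any $\Omega,f,b,\varphi,\lambda$ as in Assumption~\ref{ass}, there are $u_a\in C^{0,\alpha}(\overline\Omega)$, $u_b=u_a+1$ and $c>0$ such that \eqref{QG} holds and, for small $\eps$, all Ekeland points satisfy
\[
\norm{u_\eps-\bar u}_\infty\ge c\,\eps^{\alpha/2}.
\]
If $\alpha=1$, they also satisfy $\norm{u_\eps-\bar u}_V^2\ge c\sqrt\eps$.
The same bounds $u_a,u_b$ serve for all integrands $\varphi-g\,y$ with $\norm g_\infty\le1$.
\end{theorem}

\begin{proof}
Let $\phi(x)=|x|^\alpha$ if $\alpha<1$, and $\phi(x)=|x_1|$ if $\alpha=1$.
This function is subharmonic and belongs to $H^1(\Omega)$.
Take $0\le\zeta\in C_c^\infty(\Omega)$ with $\zeta=1$ near $0$, and put $u_a=L-\zeta\phi$.
Then $(\nabla u_a,\nabla v)\ge-C\norm v_1$ for all $0\le v\in V$, with $C$ independent of $L$.
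We fix $u_0=1$, so that $M$ can be chosen independently of $L$ and $g$.
For large $L$ we have $u_a\ge1$ and $(u_a,v)_V\ge M\norm v_1$ for all $v\ge0$.
By \eqref{eq:taylor}, condition \eqref{QG} holds at $\bar u=u_a$ with $K=2$.

Since $|u_\eps-\pi(u_\eps)|\le|e|$, equation \eqref{eq:EL} gives $\norm{\Delta u_\eps}_\infty\le C(1+\norm e_\infty/\eps)$.
The mean of $u_\eps$ over $\partial B_{\sqrt\eps}(0)$ differs from $u_\eps(0)$ by at most $\eps\norm{\Delta u_\eps}_\infty$.
For $\bar u$, the corresponding difference has modulus $c'\eps^{\alpha/2}$ with $c'>0$.
Hence $c'\eps^{\alpha/2}\le C(\eps+\norm e_\infty)$, which proves the first estimate.

For $\alpha=1$, Theorem~\ref{thm:main} gives $\norm{\Delta u_\eps}_\infty\le C_2\eps^{-1/2}$ for some $C_2$.
Let $r=\sqrt\eps/C_2$ and $v(x)=(1-|x_1|/r)_+\,v_0(x_2,\dots,x_N)$.
Here $v_0\ge0$ is a fixed smooth function with integral one and small support near zero, and $v_0=1$ if $N=1$.
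Then $(\nabla\bar u,\nabla v)=2$, while $|(\nabla u_\eps,\nabla v)|\le r\norm{\Delta u_\eps}_\infty\le1$.
Therefore $1\le\norm{\nabla e}\,\norm{\nabla v}\le C\eps^{-1/4}\norm{\nabla e}$.
\end{proof}

\subsection{Influence of the Cut-Off}

The next lemma expresses that it pays to push the control slightly below $u_a$, unless this requires a large correction.
We put $\nu=\lambda u_0/4$.

\begin{lemma}\label{lem:sticking}
Let $u_\eps$ be an Ekeland point, and let $O\subset\Omega$ be a measurable set on which $u_a+\eps\le u_\eps\le u_b$ and $d(T_\eps u_\eps)\le-\nu$.
Let $0\le\zeta\le1$ vanish outside $O$, and suppose that $h=\zeta\,(u_\eps-u_a+\nu\eps)$ belongs to $V$. Then
\begin{equation}\label{eq:sticking}
\eps\,|\{\zeta=1\}|\le C\bigl(\eps\norm h_1+\norm h_V^2\bigr).
\end{equation}
\end{lemma}

\begin{proof}
Write $u=u_\eps$, $T=T_\eps$ and $d=d(Tu)$.
For $t>0$ we have $T(u+th)=Tu+th$, and the penalty term changes by $O(t^2)$.
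Thus \eqref{eq:ekeland} implies $(u,h)_V+(d,h)\ge-\eps\norm h_1$.
Now let $v=u-h$ and $\chi=(u_a-v)_+$.
On $O$ we have $Tv-Tu\ge-h+\chi$ by \eqref{eq:T}.
Also $\chi\le\nu\eps$ there, with equality where $\zeta=1$.
From \eqref{eq:ekeland} and \eqref{eq:taylor} we infer
\[
-\eps\norm h_1\le j_\eps(v)-j_\eps(u)\le\eps\norm h_1+C\norm h_V^2+\int_O\Bigl(\frac{\chi^2}{2\eps}-\nu\chi\Bigr)\dx .
\]
The integrand is nonpositive, and it equals $-\nu^2\eps/2$ where $\zeta=1$.
\end{proof}

\begin{theorem}\label{thm:cutoff}\hfill
\begin{enumerate}
\item[(i)] Let $\kappa=0$, $f,b\in C(\overline\Omega)$ and $u_a<u_b$ on $\overline\Omega$.
For every stationary point $\bar u\not\equiv u_a$ there is $c>0$ such that, for small $\eps$, all Ekeland points satisfy $\norm{u_\eps-\bar u}_\infty\ge c\sqrt\eps$.
\item[(ii)] Let $\kappa>0$, $f=b=u_a=u_0=1$ and $u_b=2$.
There are $\Lambda>0$ and $y_d\in L^\infty(\Omega)$ such that \eqref{QG} holds for $\varphi=\Lambda(y-y_d)^2$ and, for each $\gamma>1/2$ and small $\eps$, all Ekeland points satisfy $\norm{u_\eps-\bar u}_\infty\ge\eps^\gamma$.
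\end{enumerate}
\end{theorem}

\begin{proof}
We shall use the following consequence of \eqref{eq:dlip} and \eqref{eq:T}:
\begin{equation}\label{eq:dclose}
\norm{d(T_\eps u_\eps)-d(\bar u)}_\infty\le C(\norm e_\infty+\eps).
\end{equation}

\step1 We prove (i).

Let $s$ and $p$ belong to $\bar u$.
Pointwise stationarity means that $\bar u=\pi(z)$, where $z(x)\ge0$ is the unique root of $\lambda z(z+bs)^2=(-fp)_+$.
Since $p$ is continuous and vanishes on $\partial\Omega$, the function $\bar u$ is continuous and equals $u_a$ near $\partial\Omega$.
As $\Omega$ is connected, the open set
\[
O=\{2c\sqrt\eps<\bar u-u_a<3c\sqrt\eps\}
\]
is nonempty for fixed $c>0$ and small $\eps$.
Both bounds are inactive on $O$, so $d(\bar u)=-\lambda\bar u\le-4\nu$ there.
Suppose that $\norm e_\infty<c\sqrt\eps$.
For small $\eps$, Lemma~\ref{lem:sticking} then applies with $\zeta=\mathbf 1_O$ by \eqref{eq:dclose}, and $0\le h\le5c\sqrt\eps$.
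It yields $1\le C(c\sqrt\eps+c^2)$, which is false if $c$ is small enough.

\step2 We construct the data in (ii).

Choose $\psi\in C_c^\infty(\Omega)$ with $0\le\psi\le1/2$, $\kappa\Delta\psi\le\lambda/2$ and $\psi(x)=\tau\exp(-|x|^{-2})$ near $0$, for some $\tau>0$.
Let $\bar u=1+\psi$, with state $\bar y$ and coefficient $m$.
Choose $\zeta_0\in C_c^\infty(\Omega)$ with $0\le\zeta_0\le1$ and $\zeta_0=1$ on $\operatorname{supp}\psi$, and define
\[
p=\zeta_0\,m^2(\kappa\Delta\bar u-\lambda\bar u),\qquad\mu=(p,m^{-2}),\qquad g_0=\Delta p-2\mu/m .
\]
For the integrand $g_0\,y$, the pair $(p,\mu)$ solves \eqref{eq:adjoint}.
Hence $d(\bar u)=\zeta_0(\kappa\Delta\bar u-\lambda\bar u)$ and $\ell(h)=\lambda(1-\zeta_0,h)\ge0$ for all $h\in\Uad-\bar u$.
Thus $\bar u$ is stationary.
Let $\Lambda$ be the constant $C_0$ in \eqref{eq:garding} for this integrand.
Then \eqref{QG} holds with $K=4$ for the integrand $g_0\,y+\Lambda(y-\bar y)^2$, and $d(\bar u)$ is unchanged.
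Up to a function of $x$ alone, this integrand equals $\Lambda(y-y_d)^2$ with $y_d=\bar y-g_0/(2\Lambda)$.

\step3 We prove the lower bound in (ii).

We may assume $\gamma<1$.
Fix $1/2<\gamma_1<\gamma_2<\gamma$, and suppose that $\norm e_\infty<\eps^\gamma$ for some small $\eps$.
With $L=\log(1/\eps)$, consider the annulus
\[
O=\bigl\{\gamma_2^{-1/2}<\sqrt L\,|x|<\gamma_1^{-1/2}\bigr\}.
\]
On $O$ we have $\tau\eps^{\gamma_2}<\psi<\tau\eps^{\gamma_1}$, $|\nabla\psi|\le CL^{3/2}\eps^{\gamma_1}$ and $d(\bar u)\le-2\nu$.
Hence $u_a+2\eps\le u_\eps\le u_b-\eps$ and, by \eqref{eq:dclose}, $d(T_\eps u_\eps)\le-\nu$ on $O$.
Variations in $C_c^\infty(O)$ in \eqref{eq:ekeland} give $|-\kappa\Delta u_\eps+\lambda u_\eps+d(T_\eps u_\eps)|\le\eps$ on $O$.
Since $-\kappa\Delta\bar u+\lambda\bar u+d(\bar u)=0$ there, we obtain $|\Delta e|\le C\eps^\gamma$ on $O$.

The set $O$ is a dilate of a fixed annulus.
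So there is $\zeta\in C_c^\infty(O)$ with $0\le\zeta\le1$, $|\nabla\zeta|\le C\sqrt L$ and $|\{\zeta=1\}|\ge|O|/2$.
Integration by parts gives
\[
\norm{\nabla(\zeta e)}^2=\int_O\bigl(e^2|\nabla\zeta|^2-\zeta^2e\,\Delta e\bigr)\dx\le CL\eps^{2\gamma}|O| .
\]
Therefore $h=\zeta(\psi+e+\nu\eps)$ satisfies $\norm h_1\le C\eps^{\gamma_1}|O|$ and $\norm h_V^2\le CL^3\eps^{2\gamma_1}|O|$.
Now \eqref{eq:sticking} yields $1\le C(\eps^{\gamma_1}+L^3\eps^{2\gamma_1-1})$, which is false for small $\eps$.
\end{proof}

In the setting of Theorem~\ref{thm:cutoff}\,(i), every solution $\bar u\not\equiv u_a$ with quadratic growth is thus approximated in the maximum norm with the exact order $\sqrt\eps$.
The cut-off of Corollary~\ref{cor:lowered} approximates the same solution with error $O(\eps)$.

\end{document}
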